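# Lipschitz Reformulations of Quadratic Programs Can Require Exponential Size and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric Quadratic Program (QP) with Lipschitz data can be turned into a small convex program with a Lipschitz minimizer, provided that a bounded Lipschitz feasible controller is supplied. We prove that such a controller cannot in general be supplied cheaply. We construct QPs with two constraints, polynomial data of degree at most five, $m$ inputs and $O(m)$ states. Each has a feasible controller whose Lipschitz constant is bounded independently of $m$.

For one family, every polynomial optimization problem whose minimizer is continuous and exactly feasible has size exponential in $m$, and doubly exponential if it uses no auxiliary variables. For a second family, every deterministic algorithm that evaluates a continuous, exactly feasible controller at the origin to within $1/4$ takes exponential time on infinitely many instances. Neither bound rests on a complexity conjecture. Both extend to problems satisfying Slater's condition with a very small margin, for controllers with Lipschitz constant at most $2^m$. Finally, for rational polynomial data on a cube, deciding whether a Lipschitz feasible controller exists is coNEXPTIME-hard and lies in EXPSPACE.

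## I. Introduction

We study the cost of regularizing controllers of the form

$$
\pi_{\rm qp}(x)=\operatorname*{argmin}_{u\in K(x)}\|u-\pi_{\rm des}(x)\|^2,\qquad K(x)=\{u\in\mathbb R^m: A(x)u\le b(x)\}, \tag{1}
$$

where $x\in\mathcal X\subset\mathbb R^n$ is the state and $A(x)$ has $p$ rows. The minimizer can jump even when the data are polynomials.

Agrawal, Lee and Panagou [1] repair this by replacing $K(x)$ with a ball inside it, centered at a known Lipschitz feasible controller $\pi_{\rm f}(x)$. The resulting Second-Order Cone Program (SOCP) has a closed-form Lipschitz solution and needs no constraint qualification.

The existence of $\pi_{\rm f}$ is necessary for any such repair, because the repaired minimizer is itself a Lipschitz feasible controller. What remains is to find one. Under additional hypotheses, [1] uses the analytic center or the Steiner point of $K(x)$, and it leaves weaker hypotheses to future work. One would like a rule that works whenever $\pi_{\rm f}$ exists and costs about as much as the QP. We show that there is no such rule. The obstruction begins with a simple observation.

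**Example 1.** Let $\mathcal X=[0,1]^2$ and $K(x)=\{u\in\mathbb R^2:x_1u_1+x_2u_2\le0\}$, so that $K(0)=\mathbb R^2$. Approaching the origin along the two axes shows that every continuous feasible controller satisfies both $\pi_1(0)\le0$ and $\pi_2(0)\le0$. Continuity has turned one constraint into two.

*Literature Review:* The regularity of (1) under constraint qualifications is well studied [2], [3]. Under strict feasibility, universal formulas give smooth feasible controllers [4]. Computing the Lipschitz constant of $\pi_{\rm qp}$ is APX-hard even when $A$ is constant [5], and adjustable robust linear programming is NP-hard [6]. These results do not bound the cost of evaluating a freely chosen continuous controller.

Whether a continuous selection exists can be tested by repeatedly discarding inputs that cannot be approached from nearby states [7], [8]. Semialgebraic continuous selections are constructed in [9], and Lipschitz selections are characterized by a finiteness principle in [10]. Our upper bounds follow from this theory.

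Our lower bounds borrow three classical devices: recursive halving of a computation [11], [12]; oscillation counting, as in lower bounds for quantifier elimination [13], [14]; and simulation of Turing machines by piecewise linear maps [15]. The new step is to make continuity alone carry out the recursion, in a convex problem that retains a feasible controller with a small Lipschitz constant.

*Contributions:* For QPs with rational polynomial data on a cube, and controllers that satisfy the constraints exactly, we

- prove that continuous polynomial reformulations can require exponential size, and doubly exponential size in the original variables;
- prove that evaluating a continuous controller can require exponential deterministic time;
- extend both bounds to strictly feasible QPs, for controllers with Lipschitz constant at most $2^m$;
- place the problem of deciding whether $\pi_{\rm f}$ exists between coNEXPTIME and EXPSPACE.

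The lower bounds are worst-case statements in which both $n$ and $m$ grow. The idea is to nest Example 1 to depth $k$. This costs $O(k)$ states and inputs, but it forces a continuous controller to predict a dynamical system $2^k$ steps ahead.

## II. Preliminaries

Norms are Euclidean, and $\mathbb R_+$ denotes the nonnegative reals.

**Definition 1.** A *feasible controller* is a map $\pi:\mathcal X\to\mathbb R^m$ with $\pi(x)\in K(x)$ for every $x\in\mathcal X$. *Slater's Condition* (SC) holds at $x$ if some $u$ satisfies every row of $A(x)u\le b(x)$ strictly.

### Reformulations

**Definition 2.** A *polynomial reformulation* of format $(N,S,D)$, with $S,D\ge2$, is a problem

$$
\min_{(u,u')\in\mathbb R^m\times\mathbb R^{N-m}}J(x,u,u')\quad\text{s.t.}\quad\Psi(x,u,u').
$$

Here $J$ is a polynomial, $\Psi$ is a Boolean combination of at most $S$ polynomial equations and inequalities, and all degrees are at most $D$. The coefficients may be arbitrary real numbers. The *size* is $N+S+D$. The reformulation *realizes* $\pi$ if, for every $x\in\mathcal X$, it has a minimizer and all its minimizers satisfy $u=\pi(x)$.

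Convexity is not required. Auxiliary variables $u'$ can express quotients, square roots, maxima, binary choices and matrix factorizations. The definition therefore covers SOCPs, quadratically constrained and semidefinite programs, closed-form expressions in these operations, and ReLU networks, each with size polynomial in its description. Any function of $x$ that a reformulation uses, such as $\pi_{\rm f}$, counts toward its size.

A conditional form of our time bound is already visible with one input and an arbitrary margin.

**Example 2.** Let $\varphi_+,\varphi_-$ be formulas in conjunctive normal form on $n$ variables, exactly one of which is satisfiable. For $x\in[-1,1]^n$, read literals as $x_i$ or $-x_i$, "or" as $\max$, and "and" as $\min$. Let $\psi_\pm(x)$ be the positive part of the value of $\varphi_\pm$. It vanishes identically if the formula is unsatisfiable. For $0<\mu\le1/2$, impose

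$$\psi_+(x)(1-u)\le\mu,\qquad \psi_-(x)(1+u)\le\mu .$$

Suppose $\sigma\in\{-1,1\}^n$ satisfies $\varphi_+$. Then $u\equiv1$ is feasible with slack $\mu$, and every feasible controller has $\pi(2\mu\sigma)\ge1/2$. If its Lipschitz constant is at most $1/(8\mu\sqrt n)$, then $\pi(0)\ge1/4$. The other case is symmetric. Thus $\pi(0)$ reveals which formula is satisfiable, and answering that question is enough to factor integers.

### Problem Statement

**Problem 1.** Given a QP (1) that has a Lipschitz feasible controller, find a reformulation of polynomial size, or an algorithm with polynomial running time, that produces such a controller.

We show that this is impossible even under the following restrictions.

**Assumption 1.** $\mathcal X=[0,1]^n$, $\pi_{\rm des}=0$, $p=2$, and $K(x)\ne\emptyset$ for all $x$. The entries of $A$ and $b$ are rational polynomials of degree at most five. Each row of $A$ has an entry equal to $\pm1$.

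We call a family of QPs *simple* if Assumption 1 holds, $n=O(m)$, and the data have $O(m)$ monomials with bounded coefficients of $O(m)$ bits.

Such a QP is solved at any state by checking four active sets. Dividing its rows by their norms gives unit rows and data with Lipschitz constants polynomial in $m$, so Assumption 1 of [1] holds. Two rows are the fewest for which a difficulty can arise: with one unit row and Lipschitz data on the cube, $\pi_{\rm qp}$ is itself Lipschitz.

## III. Solution

### A. Constructing the QP

A *conic system* is a pair of $1$-Lipschitz maps $F_1,F_2:\mathbb R_+^d\to\mathbb R_+^d$ whose graphs are finite unions of rational polyhedral cones. A *trajectory* is a sequence with $z_{t+1}\in\{F_1(z_t),F_2(z_t)\}$. Nonnegative multiples of trajectories are trajectories, and $\|z_t\|$ is nonincreasing.

By the Minkowski–Weyl theorem, the union of the two graphs equals $\bigcup_{i=1}^qM_i\mathbb R_+^r$ for some nonnegative integer matrices $M_i$. Any point of this union in $[0,1]^{2d}$ is then of the form $M_i\lambda$ with $\lambda\in[0,1]^r$. Let $\mathcal R_j(\alpha)$ be the set of points reachable from $\alpha$ in exactly $2^j$ steps.

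The construction takes the following data:

- a conic system and a depth $k\ge1$;
- a rational affine map $z_{\rm in}:[0,1]\to\mathbb R_+^d$ with $\|z_{\rm in}(s)\|\le1$;
- two *tests* $G_1,G_2$. These are rational polynomials $G_l(\tau,\beta,v)$ that are affine in $v\in\mathbb R$ and homogeneous of degree two in $(\tau,\beta)\in\mathbb R\times\mathbb R^d$.

The main part of the state is

$$\zeta=(s,\tau,\ \xi_k,\gamma_k,\tau_k,\ \dots,\ \xi_1,\gamma_1,\tau_1,\ \xi_0,\lambda),$$

with all coordinates in $[0,1]$. Here $s,\tau,\tau_j$ are scalars, $\xi_j=(\alpha_j,\beta_j)\in\mathbb R^{2d}$, $\gamma_j\in\mathbb R^d$ and $\lambda\in\mathbb R^r$. One should read $\xi_j$ as the claim that $\beta_j\in\mathcal R_j(\alpha_j)$, and $\gamma_j$ as the claimed midpoint of the trajectory. The two halves of the claim are

$$\xi_j^-=(\alpha_j,\gamma_j),\qquad\xi_j^+=(\gamma_j,\beta_j).$$

The input is $u=(u_0,v,w_0,w_1^-,w_1^+,\dots,w_k^-,w_k^+)$, so $m=2k+3$. For $j\ge1$, abbreviate $w_j=2(w_j^-+w_j^+)$. Consider the inequalities

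$$w_0\le2\|\xi_0-M_i\lambda\|^2,\qquad i=1,\dots,q, \tag{2a}$$

$$\tau_j^2w_j^\pm\le2w_{j-1}+4\|\xi_{j-1}-\tau_j\xi_j^\pm\|^2,\qquad j=1,\dots,k, \tag{2b}$$

$$G_l(\tau,\beta_k,v)\le8w_k+8\|\alpha_k-\tau z_{\rm in}(s)\|^2,\qquad l=1,2. \tag{2c}$$

Write them as $g_i(\zeta,u)\le0$ for $i=1,\dots,q+2k+2$, where $g_i$ is the left side minus the right side. Each $g_i$ is affine in $u$, does not involve $u_0$, and has degree at most four in $\zeta$.

Introduce one more state $y_i\in[0,1]$ for each inequality, and put $x=(\zeta,y)$. For a margin $\mu\ge0$, define

$$
K_\mu(x)=\Big\{u:\ u_0+\sum_iy_i\,g_i(\zeta,u)\le\mu,\quad -u_0\le0\Big\}. \tag{3}
$$

For a controller $\pi$, let $v_\pi(s)$ denote its $v$-component at the state $(s,0,\dots,0)$.

**Proposition 1.** There is a constant $C_1$, depending only on the conic system and the tests, for which the following hold.

1. Suppose a Lipschitz function $v^*:[0,1]\to\mathbb R$ satisfies
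$$G_l(\tau,\beta,v^*(s))\le4\|\beta-\tau z\|^2 \tag{4}$$
for $l=1,2$, all $s,\tau\in[0,1]$, all $\beta\in[0,1]^d$ and all $z\in\mathcal R_k(z_{\rm in}(s))$. Then $K_0$ has a feasible controller $\pi_{\rm f}$ with Lipschitz constant at most $8\sqrt d+\operatorname{Lip}(v^*)$.
2. Every continuous feasible controller $\pi$ for $K_0$ satisfies
$$G_l(1,z,v_\pi(s))\le0\quad\text{for } l=1,2,\ s\in[0,1],\ z\in\mathcal R_k(z_{\rm in}(s)). \tag{5}$$
3. Let $0<\eta<1$, $L\ge1$, $C_1L\le\eta^{-1/3}$ and $\mu\le\eta^{4^{k+2}}$. Then every $L$-Lipschitz feasible controller for $K_\mu$ satisfies (5) with $\eta$ in place of $0$.

*Proof.* [First Claim] Let $\Delta_j(\alpha,\beta)=\operatorname{dist}(\beta,\mathcal R_j(\alpha))$. This is the minimum of $\|\beta-H(\alpha)\|$ over all compositions $H$ of $2^j$ maps from $\{F_1,F_2\}$. Each $H$ is positively homogeneous and $1$-Lipschitz. Hence $\Delta_j$ is positively homogeneous, and for $\xi=(\alpha,\beta)$ and $\xi'=(\alpha',\beta')$,

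$$|\Delta_j(\xi)-\Delta_j(\xi')|\le\|\alpha-\alpha'\|+\|\beta-\beta'\|\le\sqrt2\,\|\xi-\xi'\|. \tag{6}$$

Since $\|\beta-H'(H(\alpha))\|\le\|\beta-H'(\gamma)\|+\|\gamma-H(\alpha)\|$, we also have

$$\Delta_j(\xi_j)\le\Delta_{j-1}(\xi_j^-)+\Delta_{j-1}(\xi_j^+). \tag{7}$$

Define $\pi_{\rm f}$ by

$$u_0=0,\qquad v=v^*(s),\qquad w_0=\Delta_0(\xi_0)^2,\qquad w_j^\pm=\Delta_{j-1}(\xi_j^\pm)^2 .$$

By (7), $w_j\ge\Delta_j(\xi_j)^2$ for every $j$. Inequality (2a) follows from (6) and $\Delta_0(M_i\lambda)=0$. Inequality (2b) follows from

$$\tau_j^2w_j^\pm=\Delta_{j-1}(\tau_j\xi_j^\pm)^2\le2\Delta_{j-1}(\xi_{j-1})^2+4\|\xi_{j-1}-\tau_j\xi_j^\pm\|^2 .$$

For (2c), homogeneity and (6) give a point $z\in\mathcal R_k(z_{\rm in}(s))$ with

$$\|\beta_k-\tau z\|=\Delta_k(\tau z_{\rm in}(s),\beta_k)\le\sqrt{w_k}+\|\alpha_k-\tau z_{\rm in}(s)\|.$$

Squaring and applying (4) gives (2c). Thus every $g_i$ is nonpositive, and $\pi_{\rm f}$ is feasible.

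By (6), $\Delta_j^2$ is $4\sqrt{2d}$-Lipschitz on $[0,1]^{2d}$. Each state coordinate enters at most two of the components $w_0,w_j^\pm$. Together these components are therefore $8\sqrt d$-Lipschitz.

[Second Claim] We use continuity in three steps.

*Step 1: separating the constraints.* Let $e_i$ be a coordinate vector and $0<\theta\le1$. At $y=\theta e_i$, (3) gives

$$g_i(\zeta,\pi(\zeta,\theta e_i))\le\mu/\theta. \tag{8}$$

Take $\mu=0$ and let $\theta\to0$. Then $\pi(\zeta,0)$ satisfies all of (2). From now on, regard the inputs as functions of $\zeta$ through $\pi(\zeta,0)$.

*Step 2: halving.* Call $\zeta$ *$0$-honest* if $\xi_0=M_i\lambda$ for some $i$. For $j\ge1$, call $\zeta$ *$j$-honest* if

- $\alpha_j,\gamma_j,\beta_j$ are the first, middle and last points of a trajectory of $2^j$ steps in $[0,1]^d$, and
- all coordinates of $\zeta$ listed after $\gamma_j$ are zero.

We prove by induction that $w_j\le0$ at every $j$-honest state. For $j=0$ this is (2a).

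Let $\zeta$ be $j$-honest, with $j\ge1$, and fix a sign $\pm$. Multiply the corresponding half of the trajectory by $\theta\in(0,1]$. Form $\zeta^\theta$ from $\zeta$ by setting $\tau_j=\theta$ and $\xi_{j-1}=\theta\xi_j^\pm$, and letting $\gamma_{j-1}$ be the midpoint of the scaled half. If $j=1$, write $\xi_1^\pm=M_i\lambda^\pm$ with $\lambda^\pm\in[0,1]^r$, and set $\lambda=\theta\lambda^\pm$ in place of a midpoint.

The state $\zeta^\theta$ is $(j-1)$-honest. Only zero coordinates of $\zeta$ were changed, so

$$\|\zeta^\theta-\zeta\|\le\theta\sqrt{1+3d+r}.$$

For the chosen sign, the norm in (2b) vanishes at $\zeta^\theta$. Hence

$$\theta^2w_j^\pm(\zeta^\theta)\le2w_{j-1}(\zeta^\theta)\le0 .$$

Dividing by $\theta^2$ and letting $\theta\to0$ gives $w_j^\pm(\zeta)\le0$. This holds for both signs at the same state $\zeta$, so $w_j(\zeta)\le0$.

*Step 3: applying the tests.* Take a trajectory of $2^k$ steps from $z_{\rm in}(s)$ to $z$. It stays in $[0,1]^d$ because $\|z_{\rm in}(s)\|\le1$. Let $\zeta^\theta$ be the $k$-honest state that has first coordinate $s$, has $\tau=\theta$, and records this trajectory multiplied by $\theta$. By (2c),

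$$\theta^2G_l(1,z,v(\zeta^\theta))\le8w_k(\zeta^\theta)\le0 .$$

As $\theta\to0$, $\zeta^\theta$ tends to $(s,0,\dots,0)$, and (5) follows.

[Third Claim] We repeat the three steps with a fixed $\theta$. In each step the state moves by $O(\theta)$, so the input moves by $O(L\theta)$. Each $g_i$ involves a bounded number of inputs, with bounded coefficients. All implied constants depend only on the system and the tests.

Put $\eta_j=\eta^{4^{k+1-j}}$ for $-1\le j\le k+1$. This sequence is increasing, with $\mu\le\eta_{-1}$ and $\eta_{k+1}=\eta$. For $j\ge0$,

$$C_1L\,\eta_{j-1}^{1/3}=C_1L\,\eta_j^{4/3}\le\eta_j. \tag{9}$$

In Step 1, take $\theta=\eta_{-1}^{1/3}$. For $C_1$ large enough, (8) and (9) give

$$g_i(\zeta,\pi(\zeta,0))\le\theta^2+O(L\theta)\le C_1L\theta\le\eta_0 .$$

In particular, $w_0\le\eta_0$ at $0$-honest states.

In Step 2, assume $w_{j-1}\le\eta_{j-1}$ at $(j-1)$-honest states, and take $\theta=\eta_{j-1}^{1/3}$. Then $\theta^2w_j^\pm(\zeta^\theta)\le2\eta_{j-1}+\eta_0\le3\theta^3$, so

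$$w_j(\zeta)\le12\theta+O(L\theta)\le C_1L\theta\le\eta_j .$$

In Step 3, take $\theta=\eta_k^{1/3}$. Then $\theta^2G_l(1,z,v(\zeta^\theta))\le9\theta^3$, so

$$G_l(1,z,v_\pi(s))\le9\theta+O(L\theta)\le C_1L\theta\le\eta.\qquad\blacksquare$$

### B. Main Result

Three choices of system and tests give the negative answer to Problem 1.

**Theorem 1.** There are absolute constants $c,C>0$ for which the following hold.

1. *(Size.)* There is a simple family with one QP for each odd $m\ge5$, each having a $C$-Lipschitz feasible controller, such that every polynomial reformulation realizing a continuous feasible controller satisfies
$$N^2\log(SD)\ge c\,2^{m/2}. \tag{10}$$
2. *(Time.)* There is a simple family of QPs, each having a $C$-Lipschitz feasible controller, with the following property. Suppose a deterministic algorithm maps each QP in the family to a vector within $1/4$ of $\pi(0)$, for some continuous feasible controller $\pi$ of that QP. Then it takes at least $2^{cm}$ steps on infinitely many of them.
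3. *(Verification.)* Among QPs satisfying Assumption 1, it is coNEXPTIME-hard to distinguish those with a $C$-Lipschitz feasible controller from those with no continuous feasible controller.

For large $m$, (10) forces size at least $2^{m/5}$. If $N=m$, it forces $SD\ge\exp(c\,2^{m/2}/m^2)$.

*Proof.* Throughout, the QP has feasible set $K_0$ from (3), and $T=2^k$. For a fixed system and fixed tests, it has $O(k)$ states and $O(k)$ monomials, and its data have degree at most five.

[First Claim] Take $d=2$ and

$$F_1(a,a')=F_2(a,a')=\tfrac13\big(a,\ |2a'-a|\big),\qquad z_{\rm in}(s)=\tfrac12(1,s).$$

The map is $1$-Lipschitz because $\sqrt6<3$. Let $\phi(s)=|2s-1|$, let $\phi^T$ be its $T$-fold iterate, and put $h=3^{-T}/2$. The only point of $\mathcal R_k(z_{\rm in}(s))$ is $(h,f(s))$, where $f=h\phi^T$.

Let $\beta'$ denote the second coordinate of $\beta$, and use the tests

$$G_1=\beta'^2-\tau^2v,\qquad G_2=\tau^2v-4\beta'^2 .$$

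The function $v^*=2f^2$ is $1$-Lipschitz, since $f$ is $\frac12$-Lipschitz and $0\le f\le\frac12$. It satisfies (4), because

$$\beta'^2\le2\tau^2f^2+2(\beta'-\tau f)^2,\qquad2\tau^2f^2\le4\beta'^2+4(\beta'-\tau f)^2 .$$

By Proposition 1, a $13$-Lipschitz feasible controller exists, and every continuous feasible controller satisfies

$$f(s)^2\le v_\pi(s)\le4f(s)^2 .$$

By induction on $T$, $\phi^T(i/2^T)$ equals $1$ for even $i$ and $0$ for odd $i$, where $0\le i\le2^T$. Therefore the set

$$Y=\{s\in[0,1]:v_\pi(s)>h^2/2\}$$

has at least $2^T$ boundary points.

Suppose a reformulation of format $(N,S,D)$ realizes $\pi$, and substitute $x=(s,0,\dots,0)$. A number $s\in[0,1]$ lies in $Y$ exactly when some feasible $(u,u')$ has $v>h^2/2$ and has cost no larger than that of every feasible point. This statement has two quantifier blocks of $N$ variables each, and at most $2S+4$ polynomials of degree at most $D$.

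By Lemma 1 in the Appendix, $Y$ is described by the signs of at most $B$ univariate polynomials of degree at most $B$, where $B=(SD)^{O(N^2)}$. Each boundary point of $Y$ is a root of one of the nonzero polynomials. Hence $B^2\ge2^T$. Since $T=2^{(m-3)/2}$, this is (10).

[Second Claim] By the time hierarchy theorem [16], some language is decidable in time $2^{O(\ell)}$ on words of length $\ell$, but not in time $O(2^\ell)$. Fix a deterministic one-tape binary machine that decides it within $2^{a\ell}$ steps, where $a$ is an integer.

Given a word of length $\ell\ge1$, let $k=a\ell$. Take the conic system and the constant map $z_{\rm in}$ supplied by Lemma 2 in the Appendix, and put $h=\Lambda^{-T}/2$. The unique reachable point $z$ has $(z_{\rm acc},z_{\rm rej})=(h,0)$ if the word is accepted, and $(0,h)$ otherwise. Use the tests

$$G_1=\beta_{\rm acc}^2(1-v),\qquad G_2=\beta_{\rm rej}^2(1+v).$$

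If the word is accepted, $v^*\equiv1$ satisfies (4), since $G_1=0$ and $G_2=2(\beta_{\rm rej}-\tau z_{\rm rej})^2$. If it is rejected, $v^*\equiv-1$ works in the same way. So a feasible controller with Lipschitz constant $8\sqrt d$ exists, and $d$ depends only on the fixed machine.

By (5), every continuous feasible controller has $v_\pi(0)\ge1$ if the word is accepted, and $v_\pi(0)\le-1$ otherwise. The QP can be written down in time polynomial in $\ell$, and $m=2a\ell+3$. An algorithm taking fewer than $2^{m/(4a)}$ steps on all but finitely many of these QPs would thus decide the language in time $O(2^\ell)$, a contradiction.

[Third Claim] Fix a nondeterministic one-tape binary machine for a NEXPTIME-complete language. It runs for at most $2^k$ steps, with $k$ polynomial in the word length. Apply Lemma 2, and use $G_1=G_2=\beta_{\rm acc}^2$.

If no run accepts, then $z_{\rm acc}=0$ at every reachable point, so (4) holds with $v^*=0$. If some run accepts, (5) fails, so no continuous feasible controller exists.

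It remains to make $K(x)$ nonempty in both cases. Add an input $u_1$, and subtract $\|y\|^2u_1$ from the left side of the first constraint in (3). If $y=0$, then $u=0$ is feasible. If $y\ne0$, a large $u_1$ gives feasibility. The controller $\pi_{\rm f}$ remains feasible with $u_1=0$. The right side of (8) becomes $\theta\,u_1(\zeta,\theta e_i)$, which tends to zero for a continuous controller, so (5) still follows. $\blacksquare$

**Remark 1.** The proof uses only feasibility and continuity. The bounds therefore hold for every choice of $\pi_{\rm des}$ and for arbitrarily conservative controllers. They also survive the addition of a sufficiently large fixed input box, since the components of $\pi_{\rm f}$ are bounded by a constant. There is no conflict with [1]: the SOCP there is small once $\pi_{\rm f}$ is given, so on these problems the exponential cost lies in $\pi_{\rm f}$.

### C. Strictly Feasible Problems

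Under SC, inexpensive continuous controllers exist [1], [4]. The lower bounds then apply to controllers whose Lipschitz constant is not enormous.

**Theorem 2.** Claims 1 and 2 of Theorem 1 also hold for simple families that satisfy SC at every state, with two changes. "Continuous" is replaced by "$2^m$-Lipschitz", and the state $0$ is replaced by a rational state computable in time polynomial in $m$. These families still have $C$-Lipschitz feasible controllers.

*Proof.* Use the same systems and tests. In both cases $h=\Lambda^{-T}/2$ for a fixed $\Lambda$. Choose an integer $c_0$, independent of $k$, such that $\eta=2^{-2^{k+c_0}}$ satisfies

$$\eta\le h^2/4,\qquad C_12^m\le\eta^{-1/3}.$$

Let $\kappa=3k+c_0+4$. Add states $\rho_0,\dots,\rho_\kappa\in[0,1]$, and use in (3) the margin

$$\mu(\rho)=\big(\rho_0-\tfrac12\big)^2+\sum_{i<\kappa}(\rho_{i+1}-\rho_i^2)^2+\rho_\kappa^2 .$$

The family remains simple, and $\pi_{\rm f}$ remains feasible. The squares have no common zero, so $\mu(\rho)>0$. Changing the $u_0$-component of $\pi_{\rm f}$ to $\mu(\rho)/2$ shows that SC holds everywhere.

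At $\rho_i^*=2^{-2^i}$ we have $\mu(\rho^*)\le2^{-2^\kappa}=\eta^{4^{k+2}}$. Claim 3 of Proposition 1 therefore applies to any $2^m$-Lipschitz feasible controller on the slice $\rho=\rho^*$.

For the size bound, it gives $v_\pi(i/2^T)\ge3h^2/4$ for even $i$ and $v_\pi(i/2^T)\le h^2/4$ for odd $i$. The boundary count for $Y$ is unchanged.

For the time bound, it gives $v_\pi(0)\ge3/4$ for accepted words and $v_\pi(0)\le-3/4$ for rejected words. Form $\hat\rho$ by replacing with zero each entry of $\rho^*$ smaller than $2^{-m-3}$. The entries of $\hat\rho$ have $O(m)$ bits, and $\|\hat\rho-\rho^*\|\le2^{-m-2}$. At the state $(0,\hat\rho)$, the $v$-component is thus at least $1/2$ for accepted words and at most $-1/2$ otherwise. Knowing it to within $1/4$ decides the language. $\blacksquare$

**Remark 2.** The smallest margin in Theorem 2 is doubly exponentially small in $m$. Neither theorem covers controllers that may violate the constraints by a fixed tolerance. Example 2 gives a weaker, conditional obstruction at every margin $\mu\le1/2$.

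### D. Upper Bounds

Known selection theorems limit how far Theorem 1 can be improved.

**Proposition 2.** Let $\mathcal X=[0,1]^n$, and let $A,b$ have $p\ge2$ rows of rational polynomials of degree at most $\delta\ge2$.

1. If a continuous feasible controller exists, then one is realized by a polynomial reformulation with $N=m$ and
$$\log(SD)\le(n+m)^{O(n+m)}\log(p\delta).$$
2. Whether a Lipschitz feasible controller exists can be decided in exponential space.

*Proof.* [First Claim] Replace $K$ by its derived map

$$K'(x)=\{u\in K(x):\operatorname{dist}(u,K(x'))\to0\text{ as }x'\to x\}.$$

This preserves closed convex values and all continuous selections. For a convex-valued map into $\mathbb R^m$ with a continuous selection, $m+1$ such steps produce a lower semicontinuous map [7]. Call it $K^*$.

We now follow the selection argument of [9]. Let $\mathcal X_0=\mathcal X$, and let $\mathcal X_{i+1}$ be the closure of the discontinuity set of $K^*|_{\mathcal X_i}$. A closed-valued semialgebraic map is continuous outside a subset of its domain of smaller dimension [17]. Hence $\mathcal X_{n+1}=\emptyset$.

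Suppose $f$ is a continuous selection on $\mathcal X_{i+1}$. Extend each coordinate continuously by Hausdorff's formula

$$\bar f(x)=\min_{a\in\mathcal X_{i+1}}\Big[f(a)+\frac{\|x-a\|}{\operatorname{dist}(x,\mathcal X_{i+1})}-1\Big],\qquad x\notin\mathcal X_{i+1},$$

taking $\bar f=0$ if $\mathcal X_{i+1}$ is empty. Project $\bar f(x)$ onto $K^*(x)$. The result is continuous on $\mathcal X_i$, by lower semicontinuity at points of $\mathcal X_{i+1}$ and by continuity of $K^*|_{\mathcal X_i}$ elsewhere. Descending to $i=0$ gives a continuous feasible controller.

We have used $O(n+m)$ operations. Each is described by a formula that refers to a bounded number of earlier sets and has a bounded number of quantifier blocks, of $O(n+m)$ variables each. By Lemma 1, each operation raises the bound on the number and degree of the polynomials to the power $(n+m)^{O(1)}$. Take $\Psi$ to be the final description of the graph, and take $J=0$.

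[Second Claim] The finiteness principle [10] concerns a map from a metric space to nonempty compact convex subsets of $\mathbb R^m$. If every restriction to at most $2^m$ points has an $L$-Lipschitz selection, then the whole map has a Lipschitz selection. Apply it to $K(x)\cap\{\|u\|\le L\}$. Since $\mathcal X$ is compact, a Lipschitz feasible controller exists exactly when

$$\exists L\ \ \forall x_1,\dots,x_{2^m}\in\mathcal X\ \ \exists u_1,\dots,u_{2^m}:$$

$$u_i\in K(x_i),\quad\|u_i\|\le L,\quad\|u_i-u_j\|\le L\|x_i-x_j\|\quad\text{for all }i,j.$$

This is a sentence over the reals of exponential length with three quantifier blocks. Sentences with a fixed number of blocks are decidable in space polynomial in their length [18]. $\blacksquare$

Thus, under Assumption 1 with $n=O(m)$, the worst-case size of a continuous reformulation without auxiliary variables lies between $2^{2^{\Omega(m)}}$ and $2^{2^{O(m\log m)}}$. We do not claim this upper bound for Lipschitz reformulations.

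## IV. Case Studies

**Safety with any barrier function.** One might hope to avoid the lower bounds by encoding the same safety requirement with different constraints. Take a QP from Claim 1 or 2 of Theorem 1, drop $u_0$, and write $\sum_iy_ig_i(\zeta,u)=a(x)^\top u-b_0(x)$. Consider the polynomial control-affine system

$$\dot x=0,\qquad\dot x_0=b_0(x)-a(x)^\top u,$$

with safe set $\mathcal X\times\{x_0\ge0\}$.

The Lipschitz controller $\pi_{\rm f}$ keeps this set invariant. So does the closed-form law

$$u(x)=\min\{0,b_0(x)\}\,\frac{a(x)}{\|a(x)\|^2},$$

taken to be zero where $a(x)=0$. This law is bounded, since its norm is at most $\|\pi_{\rm f}(x)\|$.

Now let any continuous feedback keep the set invariant. It must give $\dot x_0\ge0$ wherever $x_0=0$. Its restriction to that boundary, together with $u_0=0$, is therefore a continuous feasible controller for (3). The corresponding size or time bound applies to it, however it was designed. For these systems, safe feedback is cheap, but continuous safe feedback has exponential cost.

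**The analytic center.** Take the family used for the size bound in Theorem 2, and add a large fixed input box. The feasible sets are then compact with nonempty interior, so the analytic center is locally Lipschitz [1].

The analytic center maximizes the product of the slacks. It is therefore realized by a polynomial reformulation with $N=m$ and $S,D=O(m)$. By Theorem 2, its Lipschitz constant exceeds $2^m$ for all large $m$, although a feasible controller with constant $13$ exists. The same conclusion holds for every feasible polynomial reformulation of size polynomial in $m$.

## V. Conclusions

A QP with two constraints can have a well-behaved feasible controller and yet admit no continuous feasible controller that is cheap to describe by polynomial optimization. For another such family, no continuous feasible controller is cheap to evaluate. Knowing $\pi_{\rm f}$, as the reformulation of [1] requires, is therefore much stronger than knowing that it exists. An efficient general method must assume more structure, accept constraint violations, or accept very large Lipschitz constants.

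Our examples need both dimensions to grow. The complexity of the problem for a fixed number of states, and the exact complexity of deciding whether $\pi_{\rm f}$ exists, are left open.

## Appendix

**Lemma 1** ([18, Theorem 1.2]). There is an absolute constant $C_2$ with the following property. Suppose a subset of $\mathbb R^\ell$ is defined by a prenex formula with $\nu\ge1$ quantifier blocks of at most $N$ variables each, using $S\ge2$ real polynomials of degree at most $D\ge2$. Then it has a quantifier-free description in which the number of polynomials and their degrees are at most $(SD)^{\ell(C_2N)^\nu}$.

**Lemma 2.** Consider a one-tape Turing machine with alphabet $\{0,1\}$, blank symbol $0$, and absorbing accepting and rejecting states. At each step it uses one of two transition tables, which coincide if it is deterministic. Then there are a conic system, an integer $\Lambda\ge1$, and two coordinates labeled ${\rm acc}$ and ${\rm rej}$, with the following property.

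From any input word one can compute in polynomial time a rational vector $z_{\rm in}\ge0$, with $\|z_{\rm in}\|\le1$ and bit length linear in the word length, whose trajectories encode exactly the runs of the machine. After $T$ steps, the coordinate ${\rm acc}$ equals $\Lambda^{-T}/2$ if the run has accepted and $0$ otherwise. The coordinate ${\rm rej}$ records rejection in the same way.

*Proof.* We use a Cantor encoding in the manner of [15]. Encode the control state by its indicator vector. Split the tape into two sequences, one starting at the head and going right, the other starting just left of the head and going left. Encode a sequence $\omega_1\omega_2\cdots$ by $t=\sum_i2\omega_i3^{-i}\in[0,1]$. Its first symbol is

$$\operatorname{top}(t)=\min\{1,\max\{0,3t-1\}\}.$$

Removing that symbol gives $3t-2\operatorname{top}(t)$, and prepending a symbol $\omega$ gives $(t+2\omega)/3$.

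Each table entry $e$ has an indicator $\chi_e\in\{0,1\}$ that tells whether it applies. It is the minimum of one state coordinate and either $\operatorname{top}(t)$ or $1-\operatorname{top}(t)$, where $t$ encodes the right sequence. Each coordinate of the successor configuration under $e$ is a function $f_e$ composed of the operations above, or a constant $0$ or $1$. On valid encodings, the corresponding coordinate of the true successor is

$$\sum_e\max\{0,\min\{\chi_e,f_e\}\}.$$

Thus each table defines a nonnegative map built from rational affine functions, minima and maxima.

Add a coordinate $z^0$ that the map leaves unchanged, and multiply every constant term by $z^0$. The two maps are now positively homogeneous and Lipschitz, and their graphs over the orthant are finite unions of rational polyhedral cones. Dividing both by a large integer $\Lambda$ gives a conic system.

Let $z_{\rm in}$ be one half of the initial encoding with $z^0=1$. That encoding has at most three nonzero coordinates, each in $[0,1]$, so $\|z_{\rm in}\|\le1$. By homogeneity, the point reached after $T$ steps is $\Lambda^{-T}/2$ times the encoding of the configuration reached by the corresponding run. $\blacksquare$
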